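# The Limits of Greedy Bayesian Optimization with Random Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves lower bounds for noise-free Bayesian optimization algorithms that alternate an acquisition step with a random query. For Matérn kernels of smoothness $\nu$ in dimension $d$, Kim and Sanz-Alonso showed that GP-UCB+ and the parameter-free EXPLOIT+ both have regret $\mathcal O(t^{-\nu/d+\varepsilon})$. We show that for EXPLOIT+ this exponent cannot be improved even on easy objectives. We construct a single function on which it is attained, although GP-UCB converges at rate $\exp(-t^c)$. We then show that this behavior is typical. If $\nu<2$, then on almost every draw from the prior with an interior maximizer, EXPLOIT+ has exactly the convergence exponent of pure random search. The same holds for GP-UCB+ with weights $o(\log\log t)$, whereas weights $C\log\log t$ give convergence faster than any polynomial. For expected regret, the corresponding threshold is $\log t$, for every $\nu$.

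## 1 Introduction

Bayesian optimization algorithms choose query points with the help of a Gaussian process surrogate of the objective. Most of them explore by rewarding posterior uncertainty, with a weight that the user must select. An alternative is to maximize the posterior mean and leave exploration to random sampling [6].

Kim and Sanz-Alonso [12] gave this alternative a theoretical foundation. Their EXPLOIT+ algorithm alternates a maximizer of the posterior mean with a random point. Their GP-UCB+ algorithm does the same with a maximizer of an upper confidence bound. They prove one nearly minimax regret bound for both, which suggests that random exploration makes the uncertainty bonus unnecessary.

The rate in that proof is set by the random points alone. One may therefore expect the optimization iterates, which accumulate where the objective is large, to give a much better rate on most objectives. This paper shows when they do not, and determines how large a bonus is needed before they do.

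### 1.1 Main Contributions

- For every $\nu$ and $d$, Theorem 4.1 constructs an objective satisfying the assumptions of [12] on which EXPLOIT+ has regret at least $t^{-\nu/d}$, up to logarithms, at all large times. On the same objective, GP-UCB and GP-UCB+ have regret at most $\exp(-t^c)$.
- For objectives drawn from the prior with $\nu<2$, Theorem 5.1 identifies the almost sure convergence exponent of EXPLOIT+ at interior maximizers. It equals that of the random points alone. The theorem also covers GP-UCB+ with weights $o(\log\log t)$.
- Theorem 5.3 shows that the order $\log\log t$ is sharp. Together with Theorem 5.2, it also shows that $\log t$ is the threshold for super-polynomial decay of the expected regret, for every $\nu$.
- Proposition 5.4 shows that the conclusion of Theorem 5.1 fails for $\nu>2$.

### 1.2 Outline

Section 2 describes the setting, and Section 3 discusses earlier work. Section 4 treats a fixed objective, and Section 5 treats objectives drawn from the prior. Section 6 concludes. All proofs are in the appendix.

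## 2 Preliminaries

### 2.1 Problem Statement

We seek the maximum $f^*$ of a continuous function $f$ on $\mathcal X=[0,1]^d$ from exact evaluations. Throughout, $k$ is a Matérn kernel with fixed smoothness $\nu>0$, fixed lengthscale $\ell$, and $k(x,x)=1$. Its reproducing kernel Hilbert space $\mathcal H$ on $\mathbb R^d$ has norm
$$\|g\|^2=c\int|\hat g(\zeta)|^2\,(2\nu/\ell^2+|\zeta|^2)^{\nu+d/2}\,d\zeta .$$
Restriction to $\mathcal X$ maps $\mathcal H$ onto $\mathcal H_k(\mathcal X)$ and does not increase norms. We consider both the deterministic assumption $f\in\mathcal H_k(\mathcal X)$ and the probabilistic assumption $f\sim\mathcal{GP}(0,k)$.

### 2.2 Greedy Rules with Random Exploration

Let $P$ be a distribution on $\mathcal X$ whose density lies between two positive constants, the larger being $\bar p$. The initial design $X_0$ consists of $n_0\ge1$ draws from $P$. At iteration $t$, the algorithm evaluates an *iterate* $x_t$ and then a further draw $\tilde x_t\sim P$, and sets $X_t=X_{t-1}\cup\{x_t,\tilde x_t\}$. The draws from $P$, which we call *random points*, are independent of each other and of $f$.

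Let $\mu_t$ and $\sigma_t$ be the noise-free posterior mean and standard deviation given the values on $X_t$, and let $M_t=\max_{X_t}f$. GP-UCB+ selects
$$x_t\in\arg\max_{x\in\mathcal X}\ \mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x).$$
EXPLOIT+ is the case $\beta_t=0$, and GP-UCB [16] omits the points $\tilde x_t$.

Our lower bounds use only one property of these rules. Given deterministic weights $\beta_t\ge0$, call a rule *$\beta$-greedy* if $x_t$ is a measurable function of the earlier data and always satisfies
$$\mu_{t-1}(x_t)+\beta_t^{1/2}\sigma_{t-1}(x_t)\ge M_{t-1}.\tag{2.1}$$
Since $\mu_{t-1}$ interpolates the data, GP-UCB+ is $\beta$-greedy and EXPLOIT+ is $0$-greedy, however ties are broken. The same is true if the acquisition function is only improved locally, starting from the best observed point.

### 2.3 Performance Metric

We study
$$r_t=f^*-f(x_t),\qquad S_t=f^*-M_t,\qquad S_t^{\rm rand}=f^*-\max_{i\le t}f(\tilde x_i).$$
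The last quantity is the regret of pure random search. The simple regret $S_t$ credits the algorithm with every evaluated point, so a lower bound on $S_t$ also bounds $r_t$ and $\min_{i\le t}r_i$ from below.

## 3 Related Work

### 3.1 Existing Regret Bounds: Deterministic Objectives

Bull [4] proved that the minimax simple regret over a ball of $\mathcal H_k(\mathcal X)$ has order $t^{-\nu/d}$, and that expected improvement mixed with random queries nearly attains it. Theorem 4.4 of [12] gives $\mathbb E[r_t]=\mathcal O(t^{-\nu/d+\varepsilon})$ for GP-UCB+ and EXPLOIT+. Kim, Hong and Lee [11] extend such exploration schemes to noisy data. Iwazaki [9] showed that noise-free GP-UCB is itself nearly minimax, and Liu [14] proved that its cumulative regret is bounded when $\nu=d$.

Minimax bounds cannot separate EXPLOIT+ from GP-UCB, because their hard functions change with the horizon and are hard for every method. Algorithm-specific lower bounds include a logarithmic loss for Thompson sampling [18] and linear cumulative regret for expected improvement [14]. It has also long been known that maximizing an interpolant can stall in the absence of exploration [10]. Theorem 4.1 concerns a nearly minimax algorithm that does explore, and gives a super-polynomial gap in simple regret on one function.

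### 3.2 Existing Regret Bounds: Random Objectives

Super-polynomial convergence is attainable for smooth Gaussian processes with nondegenerate maxima [7] and for Brownian motion [5, 8]. With noisy data and no random exploration, GP-UCB with a constant weight can have linear Bayesian regret [17]. Zheng [20] shows that, for Matérn kernels, a confidence band valid over the whole domain for every noisy design requires weights of order $\log t$. We are not aware of an earlier almost sure lower bound for greedy rules with random exploration, or of a sharp threshold on the weights for super-polynomial convergence.

### 3.3 Related Techniques

Hiding a bump from an algorithm is a classical device [4]. Our use of normalized residuals follows the analysis of target-dependent greedy interpolation by Wenzel, Santin and Haasdonk [19], where they yield upper bounds. Lemma A.4 is a variant of counting arguments in [9, 14]. Near-optimal sets are counted in [8] for Brownian motion and in [20] for smooth fields, and Lemma A.5 is a version for every $\nu$.

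## 4 Exploitation on a Fixed Objective

### 4.1 How Well Does EXPLOIT+ Exploit?

We first describe the mechanism informally. Suppose the objective has a valley of width $w$ whose floor lies $\Delta$ below the best observed value. By (2.1), EXPLOIT+ queries the floor only when the surrogate overestimates it by at least $\Delta$.

After $N$ well-spread queries, the posterior standard deviation on the floor is about $w^\nu N^{-\nu/d}$. The squared normalized errors therefore sum to about
$$N\cdot\big(\Delta w^{-\nu}N^{\nu/d}\big)^2,$$
and this sum cannot exceed $\|f\|^2$. A spike of height $2\Delta$ that fits between those queries has squared norm only about $(\Delta w^{-\nu}N^{\nu/d})^2$, which is $N$ times smaller. An objective can thus afford a spike that the iterates will not find until a random point enters the valley. We place such a valley at every scale.

### 4.2 Regret Bounds

**Theorem 4.1.** *Let $\nu>0$ and $d\ge1$. Consider EXPLOIT+, or any $\beta$-greedy rule with $\beta_t=\mathcal O(t^{-\gamma})$ for some $\gamma>0$. There are constants $c,C>0$ and an objective with $\|f\|_{\mathcal H_k(\mathcal X)}\le1$ such that:*

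*(i) Almost surely, for all large $t$,*
$$S_t\ge c\,t^{-\nu/d}\log^{-C}t .$$
*The same bound holds for $\mathbb E[S_t]$ for all large $t$.*

*(ii) GP-UCB and GP-UCB+, with any constant weight at least $\|f\|^2_{\mathcal H_k(\mathcal X)}$, satisfy $S_t\le\exp(-t^c)$ for all large $t$.*

*Remark 4.2.* Part (ii) includes the weight prescribed in Theorem 4.4 of [12]. On this objective, that theorem is therefore sharp for one of its two algorithms and loose by more than any power of $t$ for the other.

*Remark 4.3.* Suppose GP-UCB+ uses a constant weight $\beta$ and rescales the kernel by the maximum likelihood variance $\|\mu_{t-1}\|^2/|X_{t-1}|$. On the unit ball, its effective weight is almost surely at most $\beta/t$. Capping the weight at this value does not change the run, so part (i) applies to this variant too.

## 5 Exploitation on Typical Objectives

We now let $f\sim\mathcal{GP}(0,k)$. Probabilities refer to both $f$ and the random points. The maximizer $x^*$ is almost surely unique.

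### 5.1 Lower Bounds

**Theorem 5.1.** *Let $0<\nu<2$. Consider EXPLOIT+, or any $\beta$-greedy rule with $\beta_t=o(\log\log t)$. The event that $x^*$ lies in the interior of $\mathcal X$ has positive probability, and almost surely on this event*
$$\lim_{t\to\infty}\frac{\log S_t}{\log t}=\lim_{t\to\infty}\frac{\log S^{\rm rand}_t}{\log t}=-\frac\nu d .$$

Discarding the surrogate and all of its iterates thus leaves the convergence exponent unchanged. The theorem covers the common choices $\nu=1/2$ and $\nu=3/2$, and GP-UCB+ with any constant weight.

In expectation, a polynomial lower bound holds for every smoothness and for larger weights.

**Theorem 5.2.** *Let $\nu>0$. For every $\beta$-greedy rule with $\beta_t=\mathcal O(\log t)$, there is $C>0$ such that $\mathbb E[S_t]\ge t^{-C}$ for all large $t$.*

### 5.2 Sharpness

Neither condition on the weights can be relaxed in order of magnitude.

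**Theorem 5.3.** *Let $\nu>0$. There is a constant $C_*=C_*(d,k)$ with the following property. Run GP-UCB or GP-UCB+ with deterministic nondecreasing weights $\beta_t=\mathcal O(t^\gamma)$, where $\gamma<2\nu/d$.*

*(i) If $\beta_t\ge C_*\log\log t$ for large $t$, then almost surely $t^aS_t\to0$ for every $a>0$.*

*(ii) If $\beta_t/\log t\to\infty$, then $t^a\,\mathbb E[S_t]\to0$ for every $a>0$.*

A union bound over the domain would require weights of order $\log t$ in part (i). We avoid it by showing that the posterior law of the maximizer is concentrated on polylogarithmically many cubes (Lemma A.7).

The restriction on $\nu$ in Theorem 5.1 is also necessary, except possibly at $\nu=2$.

**Proposition 5.4.** *For every $\varepsilon>0$, EXPLOIT+ satisfies $\mathbb E[r_t]=\mathcal O(t^{-\nu/d+\varepsilon})$. If $\nu>2$, it satisfies the stronger bound $\mathbb E[r_t]=\mathcal O(t^{-2(\nu-1)/d+\varepsilon})$.*

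*Remark 5.5.* The first bound is the routine probabilistic counterpart of Theorem 4.4 of [12]. Combined with Theorem 5.1, it shows that for $\nu<2$ both $\mathbb E[r_t]$ and $\mathbb E[S_t]$ equal $t^{-\nu/d+o(1)}$ for EXPLOIT+.

*Remark 5.6.* Our results are asymptotic and keep $\nu$ and $\ell$ fixed. They do not conflict with the good performance reported in [12] for a few hundred evaluations.

## 6 Conclusion

Random exploration gives greedy Bayesian optimization a nearly minimax guarantee, but it does not replace the uncertainty bonus. EXPLOIT+ can remain at the minimax exponent on an objective that GP-UCB solves at a stretched exponential rate, and for $\nu<2$ it remains there on almost every sample path with an interior maximizer. Weights of order $\log\log t$ are necessary and sufficient to escape this behavior.

We have not determined the almost sure rate of EXPLOIT+ for $\nu\ge2$ or at boundary maximizers, nor the best exponent in Theorem 5.2.

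## A Proofs

### A.1 Notation and Standard Facts

Positive constants $c,C$ may change from line to line. In the lemmas they depend only on $d$ and $k$.

Cubes are axis-parallel. We write $|B|$ for the side of $B$, $\lambda B$ for its concentric dilate, and $\|g\|_B=\sup_B|g|$. Partitions use half-open cubes, closed along $\partial\mathcal X$.

Let $m=\lfloor\nu\rfloor$, let $\Pi$ be the polynomials of degree at most $m$, and let $D=\dim\Pi$. Let $\pi_B$ be the $L^2(B)$ projection onto $\Pi$, and put
$$\omega_B(g)=\|g-\pi_Bg\|_B\le C\inf_{p\in\Pi}\|g-p\|_B .$$
Fix a smooth $\psi$ with values in $[0,1]$, supported in the interior of $\mathcal X$ and equal to $1$ on $\frac12\mathcal X$. Let $\psi_B$ be its rescaled copy on $B$, and let $\phi_B=|B|^\nu\psi_B$.

Evaluations are ordered as $X_0,x_1,\tilde x_1,x_2,\dots$. When comparing runs on different objectives, we hold the random points fixed. Two objectives that agree outside a set produce the same queries up to and including the first query in that set.

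The *innovation* of an evaluation at a new point $z$ is $\xi=(f(z)-\mu(z))/\sigma(z)$, where $\mu$ and $\sigma$ use all earlier evaluations. We use the following known facts; see [1, 2] for the Gaussian ones.

**(F1)** $\sigma(x)$ is the maximum of $g(x)$ over functions with $\|g\|\le1$ that vanish on the design. For $f\in\mathcal H$, the innovations are coefficients of $f$ in an orthonormal system, so $\sum\xi^2\le\|f\|^2$.

**(F2)** Under the prior, the law of $f$ given an adaptively collected history is the posterior for the same fixed design. In particular, each innovation is standard normal given the past and its own location. The paths are $C^\alpha$ for non-integer $\alpha<\nu$, and their $C^\alpha(\mathcal X)$ norm has all moments. The maximizer is almost surely unique [13, Lemma 2.6].

**(F3)** For $g\in\mathcal H$, let $I(g)\sim N(0,\|g\|^2)$ be the associated linear functional of $f$. It changes by $\langle g,h\rangle$ when $f$ is shifted by $h\in\mathcal H$. For an event $A$, let $A+g$ be its image under $f\mapsto f+g$. The Cameron–Martin formula states that $\mathbb P(A+g)=\mathbb E[1_Ae^{-I(g)-\|g\|^2/2}]$. Hence
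$$\mathbb P(A\cap\{I(g)\le\lambda\})\le e^{\lambda+\|g\|^2/2}\,\mathbb P(A+g),\tag{A.1}$$
and, by Cauchy–Schwarz,
$$\mathbb P(A)^2\le e^{\|g\|^2}\,\mathbb P(A+g).\tag{A.2}$$

**(F4)** If $|F(f+h)-F(f)|\le\lambda\|h\|$ for all $h\in\mathcal H$, then $\mathbb P(F>\mathbb EF+u)\le e^{-u^2/(2\lambda^2)}$. The same bound holds for the supremum of a centered Gaussian process with variances at most $\lambda^2$.

**(F5)** Closed symmetric convex events are positively correlated under a centered Gaussian measure [15].

**(F6)** For $p\in\Pi$ and measurable $E\subset B$, we have $\|p\|_B\le(4d\operatorname{vol}B/\operatorname{vol}E)^m\|p\|_E$ [3].

**Lemma A.1.** *Let $B_1,\dots,B_N$ be cubes with $|B_1|\le3$ and $|B_{j+1}|\le|B_j|/2$. For $g\in\mathcal H$ and real $a_j$,*
$$\sum_j|B_j|^{-2\nu}\omega_{B_j}(g)^2\le C\|g\|^2,\qquad \Big\|\sum_ja_j\phi_{B_j}\Big\|^2\le C\sum_ja_j^2 .$$
*For $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$ and $|B|\le3$, we have $\mathbb E\,\omega_B(f)\le C|B|^\nu$.*

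*Proof.* For $i\ge0$, let $g_i$ be the part of $g$ with frequencies $2^i\le1+|\zeta|<2^{i+1}$. These parts are orthogonal in $\mathcal H$. Cauchy–Schwarz gives $\|\partial^\alpha g_i\|_\infty\le C2^{i(|\alpha|-\nu)}\|g_i\|$. Put $\theta=2^i|B|$. Approximating $g_i$ by zero or by its Taylor polynomial, we obtain
$$|B|^{-\nu}\omega_B(g_i)\le C\min(\theta^{-\nu},\theta^{m+1-\nu})\,\|g_i\|.$$
Since $\hat\psi$ is bounded and rapidly decreasing, $\|(\phi_B)_i\|\le C\min(\theta^{\nu+d},\theta^{-1})$. For $B=B_j$, both minima have bounded sums over $i$ and over $j$. Schur's test gives the two inequalities.

Split the spectral representation of $f$ in the same way. After rescaling space by $2^i$ and amplitude by $2^{i(\nu-|\alpha|)}$, the field $\partial^\alpha f_i$ has bounded variance and a Lipschitz canonical metric, uniformly in $i$. Dudley's entropy bound gives
$$\mathbb E\|\partial^\alpha f_i\|_B\le C2^{i(|\alpha|-\nu)}\log^{1/2}(2+\theta).$$
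The same Taylor estimate, summed over $i$, proves the last claim. ∎

### A.2 Valleys and Traps

For $0<\eta\le1/8$, let $L=L(\eta)$ be the least power of two that is at least $C_0\eta^{-m-1}$, where $C_0\ge4$ is fixed below. Given a cube $W\subset\mathcal X$ and an integer $J$, split $W$ into $J^d$ equal *blocks*, and split each block into $L^d$ equal *cells*.

An evaluation in $W$ is *informed* if it is the first in its cell and at least $\eta L^d/4$ cells of its block were visited earlier. This property is decided before the value is observed.

**Lemma A.2.** *If at least $\eta L^d/4$ cells of a block $B$ contain design points, then*
$$\|\sigma\|_B\le C\eta^{-m}|B|^\nu.\tag{A.3}$$
*Moreover, suppose that a run of a $\beta$-greedy rule visits more than a fraction $\eta$ of the cells of $W$, and that every evaluation in $W$ is an iterate with $f(x_t)\le M_{t-1}-\Delta$. Then at least $J^d$ evaluations are informed, and each informed $x_t$ has innovation*
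$$\xi\le\beta_t^{1/2}-2\kappa,\qquad\text{where }\ \kappa=c_0\,\eta^m\Delta\,(J/|W|)^\nu .$$

*Proof.* Let $Y$ be the design points in $B$, and let $E$ be the union of their cells. For $p\in\Pi$, equivalence of norms gives $\|p\|_E\le\max_Y|p|+C\|p\|_B/L$. Combining this with (F6) and taking $C_0$ large, we get $\|p\|_B\le C\eta^{-m}\max_Y|p|$.

If $\|g\|\le1$ and $g$ vanishes on $Y$, then $\max_Y|\pi_Bg|\le\omega_B(g)\le C|B|^\nu$. Hence $\|g\|_B\le C\eta^{-m}|B|^\nu$, and (F1) gives (A.3).

In each block, at most $\lceil\eta L^d/4\rceil\le\eta L^d/2$ first visits to cells are not informed. So at least $\eta L^dJ^d/2\ge J^d$ evaluations are informed. For each of them, (2.1) gives
$$f(x_t)-\mu_{t-1}(x_t)\le\beta_t^{1/2}\sigma_{t-1}(x_t)-\Delta.$$
Divide by $\sigma_{t-1}(x_t)$ and apply (A.3). ∎

Theorems 5.1 and 5.2 both use the following construction, with $\eta=1/8$. Fix a cube $Q\subset\mathcal X$, a depth $\delta>0$, an integer $J$ and a horizon $T$. Let $V$ be one of the $8^d$ equal subcubes of $Q$, let $W=\frac12V$, and let $U$ be a cell of $W$. Define
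$$g=-2\delta\psi_V,\qquad g'=g+4\delta\psi_U,\qquad\kappa=c_1\delta\,(J/|Q|)^\nu,\tag{A.4}$$
where $c_1=c_08^{-m}16^\nu$. Thus $g$ digs a valley, and $g'$ also places a spike in it.

Call $W$ *costly* in a run of $T$ iterations if it receives at least $J^d$ informed evaluations and the first $J^d$ of them all have $\xi\le-\kappa$. By (F2) and successive conditioning, under the prior
$$\mathbb P(W\text{ is costly})\le e^{-\kappa^2J^d/2}.\tag{A.5}$$

**Lemma A.3.** *Suppose that $f\ge f^*-\delta$ on $Q$ and that $\beta_t\le\kappa^2$ for $t\le T$. Suppose that in the run on $f$ no random point lies in $Q$, and that the first evaluation in $Q$, if there is one, lies outside $V$. Then at least one of the following holds.*

*(a) $W$ is costly in the run on $f+g$.*

*(b) For at least $7/8$ of the cells $U$, all maximizers of $f+g'$ lie in $U$, and*
$$\delta\le S_T(f+g')\le2\delta+\max\{\delta,S_T(f)\}.$$

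*Proof.* The runs on $f$, $f+g$ and $f+g'$ either coincide or share their first evaluation in $Q$, whose value is at least $f^*-\delta$. On $W$ we have $f+g\le f^*-2\delta$. If (a) fails, Lemma A.2 with $\Delta=\delta$ shows that the run on $f+g$ visits at most $1/8$ of the cells.

For an unvisited cell $U$, the runs on $f+g$ and $f+g'$ coincide. Outside $U$ we have $f+g'\le f^*$, while its maximum on $U$ lies in $[f^*+\delta,f^*+2\delta]$. The best observed value lies between $f^*-\max\{\delta,S_T(f)\}$ and $f^*$. This gives (b). ∎

The next lemma is used for the upper bounds.

**Lemma A.4.** *Let $0<s\le1\le b$, and let $E$ be covered by $\Lambda$ cubes of side $s^{1/\nu}$. In any sequence of evaluations, at most $C\Lambda b^{d/\nu}\log(2b/s)$ lie in $E$ and have posterior standard deviation at least $s/b$ when they are made.*

*Proof.* Let $|B|\le1$. By Lemma A.1, for $z\in B$ the function $k(\cdot,z)$ is within $a=C|B|^\nu$ of the representer of $g\mapsto\pi_Bg(z)$. These representers span a space of dimension at most $D$.

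Take $N\ge2D$ evaluations in $B$ with standard deviation at least $2a$. Their Gram determinant is at least $(4a^2)^N$, since deleting other evaluations only increases the variances. All eigenvalues of the Gram matrix are at most $N$, and those after the $D$-th sum to at most $Na^2$. By the arithmetic–geometric mean inequality,
$$(4a^2)^N\le N^D(2a^2)^{N-D}.$$
Hence $N\le C\log(2/|B|)$. Now split each covering cube into $Cb^{d/\nu}$ cubes small enough that $2a\le s/b$. ∎

### A.3 Proof of Theorem 4.1

**Construction.** We construct $f$ at random. Put $\eta_j=(j+j_0)^{-2}$, $L_j=L(\eta_j)$ and $J_j=(j+j_0)^a$, with integers $j_0\ge2$ and $a$ chosen below. Start from $Q_1=\mathcal X$, $f_1=0$ and $h_1=0$.

At level $j$, split $Q_j$ into $\eta_j^{-d}$ equal cubes and choose one, $V_j$, uniformly. Split $W_j=\frac12V_j$ into blocks and cells using $J_j$ and $L_j$, and choose a cell $U_j$ uniformly. Set
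$$\Delta_j=\eta_j|U_j|^\nu,\qquad f_j'=f_j-\Delta_j\psi_{V_j},\qquad f_{j+1}=f_j'+2\Delta_j\psi_{U_j},$$
and let $Q_{j+1}=\frac12U_j$ and $h_{j+1}=h_j+\Delta_j$.

The two bumps at level $j$ have total norm at most $C\eta_j$, with $C$ independent of $a$. Fix $j_0$ so that $C\sum\eta_j\le1$ and $3\sum\eta_j\le1/2$. Then every $f_j'$ and the limit $f=\lim f_j$ lie in the unit ball of $\mathcal H$.

By induction, $f_j\le h_j$ with equality on $Q_j$. Hence $f^*=\lim h_j$, and this value is attained at the common point of the $U_j$. Moreover,
$$f=f_j'\le f^*-\Delta_j\quad\text{outside }U_j.\tag{A.6}$$

The constant $\kappa$ of Lemma A.2 at level $j$ is $\kappa_j=c_0\eta_j^{m+1}L_j^{-\nu}\ge cj^{-C}$. The number $N_j$ of times $t$ with $\beta_t>\kappa_j^2$ is at most $Cj^C$. Neither quantity depends on $a$, so we can fix $a$ with
$$(J_j^d-N_j)\,\kappa_j^2>1\quad\text{for all }j.\tag{A.7}$$
All side lengths are deterministic, and $2\le|Q_j|/|Q_{j+1}|\le Cj^C$.

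**Part (i).** Let $t_j=\lfloor\eta_j/(\bar p|V_j|^d)\rfloor-n_0$, which tends to infinity. For $j$ with $t_j\ge1$, consider runs of $t_j$ iterations. Each of the following events has probability at most $\eta_j$:

1. A random point lies in $V_j$.
2. In the run on $f_j$, the first evaluation in $Q_j$ lies in $V_j$.

The first bound is a union bound. The second holds because $V_j$ is uniform given $Q_j$ and the run on $f_j$.

Suppose neither event occurs. In the run on $f_j'$, every evaluation in $W_j$ is then an iterate, has value $h_j-\Delta_j$, and follows an evaluation with value $h_j$. If this run visited more than a fraction $\eta_j$ of the cells, Lemma A.2 and (A.7) would give $\sum\xi^2>1$, contradicting (F1).

The cell $U_j$ is uniform given $V_j$ and this run, so it is missed with conditional probability at least $1-\eta_j$. In that case the run on $f$ is the same. By (A.6), the event $G_j=\{S_{t_j}\ge\Delta_j\}$ therefore has probability at least $1-3\eta_j$.

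Almost surely all but finitely many $G_j$ occur, and all occur with probability at least $1/2$. By Fubini's theorem, we can fix a realization of $f$ for which both statements hold over the random points.

For large $t$, let $j$ be the least index with $t_j\ge t$. From $t_{j-1}<t$ we get $|V_{j-1}|^d\ge c\eta_{j-1}/t$, and hence $j\le C\log t$. On $G_j$,
$$S_t\ge\Delta_j\ge cj^{-C}|V_{j-1}|^\nu\ge c\,t^{-\nu/d}\log^{-C}t .$$

**Part (ii).** For a constant weight $\beta\ge\|f\|_{\mathcal H_k(\mathcal X)}^2$, we have $|f-\mu_{t-1}|\le\beta^{1/2}\sigma_{t-1}$. The choice of $x_t$ then gives $r_t\le2\beta^{1/2}\sigma_{t-1}(x_t)$.

Set $U_0=\mathcal X$. By (A.6), an iterate in $U_{j-1}\setminus U_j$ has standard deviation at least $\Delta_j/(2\beta^{1/2})$. The cube $U_{j-1}$ is covered by $Cj^C$ cubes of side $\Delta_j^{1/\nu}$, and $\log(1/\Delta_j)\le Cj^2$. Applying Lemma A.4 at each level and summing, we find that $\mathcal O(j^C)$ iterates lie outside $U_j$, with an exponent independent of $\beta$.

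Since $f$ is Hölder continuous, any iterate in $U_j$ has regret at most $C2^{-cj}$. Taking $j$ to be a small power of $t$ proves the claim. ∎

### A.4 Proof of Theorem 5.1

Choose $b$ so that $\|f\|_{\mathcal X}\le b$ has positive probability. On this event, $f+3b\psi_{\mathcal X}$ has only interior maximizers. By (A.2), $x^*$ is interior with positive probability.

At an interior maximizer, $f^*-f(x)=\mathcal O(|x-x^*|^\alpha)$ for every $\alpha<\nu$, because $\nu<2$. By the Borel–Cantelli lemma, some $\tilde x_i$ with $i\le t$ is eventually within $t^{-1/d}\log^2t$ of $x^*$. Thus $S_t\le S_t^{\rm rand}\le t^{-\nu/d+o(1)}$.

It remains to bound $S_t$ from below. The idea is that a successful run can be turned into a trapped run at any of many scales, at little cost in probability. Traps at different scales are disjoint events, so success must be unlikely.

**Setup.** Fix $\varepsilon\in(0,1)$. Constants may now depend on $\varepsilon$, but not on $T$ or $J$. Let $R\ge L(1/8)$ be a power of two with $R^\nu>3$. For large $T$, put
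$$n=\log T,\qquad N=\lfloor\varepsilon n/\log R\rfloor,\qquad\rho_j=\rho_0R^{-j},$$
where $\rho_0$ is the largest power of two not exceeding $T^{-1/d-\varepsilon}$. Then $\rho_N\ge\frac12T^{-1/d-2\varepsilon}$. Let $J\ge2$ be a power of two, chosen in Step 5.

A *chain* is a nested sequence of dyadic cubes $Q_1\supset\dots\supset Q_N$ in $\mathcal X$ with $|Q_j|=\rho_j$. There are at most $e^{Cn}$ chains. For a given chain, let $u$ index the $8^d$ subcubes $V_{j,u}$ of $Q_j$, and let $v$ index the cells $U_{j,u,v}$ of $W_{j,u}=\frac12V_{j,u}$. All blocks and cells are dyadic cubes.

**Step 1: most scales are well behaved.** Let $F$ be the average over $(j,u,v)$ of
$$F_{j,u,v}=\rho_j^{-\nu}\omega_{3Q_j}(f)+|I(\phi_{V_{j,u}})|+|I(\phi_{U_{j,u,v}})| .$$
Lemma A.1 gives $\mathbb EF\le C$. Applied for each fixed $(u,v)$, it also gives $|F(f+h)-F(f)|\le CN^{-1/2}\|h\|$. Since $N\ge cn$, (F4) and a union bound provide a constant $K$ such that, with probability at least $1-1/T$, every chain has $F\le K/8$.

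Put $\delta_j=4K\rho_j^\nu$. Let $A_T$ be the event that the following four conditions hold, where the chain is the one containing $x^*$:

- $x^*$ is at distance at least $2\rho_1$ from $\partial\mathcal X$;
- no random point of $X_T$ lies in $Q_1$;
- $F\le K/8$;
- $S_T<\delta_N$.

The random points are independent of $x^*$, so the second and third conditions fail with total probability at most $CT^{-\varepsilon}$.

**Step 2: inserting a trap.** On $A_T$, call $(j,u,v)$ *admissible* if $F_{j,u,v}\le K$ and $V_{j,u}$ contains neither $x^*$ nor the first evaluation in $Q_j$. By Markov's inequality, the fraction of admissible triples is at least $1-\frac18-2\cdot8^{-d}\ge\frac58$.

Consider an admissible triple. Since $\nu<2$, the polynomial $p=\pi_{3Q_j}f$ is affine. For $|y|_\infty\le\rho_j$, both points $x^*\pm y$ lie in the closure of $3Q_j$, which is contained in $\mathcal X$. Maximality gives $p(x^*\pm y)-p(x^*)\le2K\rho_j^\nu$. These two differences are negatives of each other, so both are at least $-2K\rho_j^\nu$. It follows that
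$$f\ge f^*-\delta_j\quad\text{on }Q_j .$$

Define $g$, $g'$ and $\kappa$ by (A.4), with $Q=Q_j$ and $\delta=\delta_j$. Then $\kappa=4Kc_1J^\nu$ does not depend on $j$, and admissibility gives
$$|I(g)|+\|g\|^2\le C,\qquad|I(g')|+\|g'\|^2\le C_2J^{2\nu}.\tag{A.8}$$
Assume for now that
$$\max_{t\le T}\beta_t\le\kappa^2.\tag{A.9}$$
Lemma A.3 then applies. Discarding the exceptional cells in its alternative (b), we find that at least half of all triples are admissible and of one of two types:

- *Type (a):* $W_{j,u}$ is costly in the run on $f+g$. This function still has maximizer $x^*\in Q_j$.
- *Type (b):* the maximizers of $f+g'$ lie in $Q_j$, and $\delta_j\le S_T(f+g')\le3\delta_j$.

**Step 3: change of measure.** Fix $(j,u,v)$ and a dyadic cube $Q$ of side $\rho_j$. On $\{Q_j=Q\}$ the shifts $g$ and $g'$ are deterministic. By (A.1) and (A.8),
$$\mathbb P(A_T,\ Q_j=Q,\ \text{admissible of type (a)})\le C\,\mathbb P(x^*\in Q,\ W_{j,u}\text{ is costly}),$$
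$$\mathbb P(A_T,\ Q_j=Q,\ \text{admissible of type (b)})\le e^{C_2J^{2\nu}}\,\mathbb P(x^*\in Q,\ \delta_j\le S_T\le3\delta_j).$$

Let $Z$ be the maximum, over all chains, of the number of levels $j$ at which some $W_{j,u}$ is costly. Sum the two bounds over $Q$ and $j$, and average over $(u,v)$. The intervals $[\delta_j,3\delta_j]$ are disjoint because $R^\nu>3$, so
$$\tfrac12N\,\mathbb P(A_T)\le C\,\mathbb EZ+e^{C_2J^{2\nu}}.\tag{A.10}$$

**Step 4: few levels are costly.** No evaluation is informed at two levels $j<j'$. Indeed, if it is informed at level $j'$, its block at that level contains an earlier evaluation. Since $R\ge L(1/8)$, this dyadic block lies inside the evaluation's level-$j$ cell, which was therefore already visited.

Put $\Lambda=\kappa^2J^d/2=cJ^{2\nu+d}$. As in (A.5), any $b$ prescribed cubes $W_{j,u}$ at distinct levels are all costly with probability at most $e^{-b\Lambda}$. Hence
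$$\mathbb P(Z\ge b)\le e^{Cn}(1+8^d)^Ne^{-b\Lambda},$$
which gives $\mathbb EZ\le C(1+n/\Lambda)$.

**Step 5: conclusion.** By (A.10),
$$\mathbb P(A_T)\le C\big(J^{-2\nu-d}+n^{-1}e^{C_2J^{2\nu}}\big).$$
Let $J$ be the largest power of two with $C_2J^{2\nu}\le\frac12\log n$. Then $\kappa^2\ge c\log\log T$, so (A.9) holds for large $T$, and
$$\mathbb P(A_T)\le C(\log\log T)^{-1-d/(2\nu)} .$$

This bound is summable along $T_i=\lceil\exp((1+\varepsilon)^i)\rceil$, and so is $T_i^{-\varepsilon}$. Almost surely on the event that $x^*$ is interior, for all large $i$ the first three conditions of $A_{T_i}$ therefore hold while $A_{T_i}$ fails. This means that $S_{T_i}\ge cT_i^{-\nu(1/d+2\varepsilon)}$.

Since $S_t$ is nonincreasing, $S_t\ge c\,t^{-(1+\varepsilon)\nu(1/d+2\varepsilon)}$ for all large $t$. Letting $\varepsilon\to0$ along a sequence completes the proof. ∎

### A.5 Proof of Theorem 5.2

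Let $T$ be large and $n=\log T$. Let $N$ be the least integer with $\bar p(T+n_0)2^{-Nd}\le1/8$, so that $N\le Cn$. Put $B_j=2^{-j}\mathcal X$, $Q=B_N$ and $w=2^{-N}$.

**Step 1: a flat top has polynomial probability.** We show that the event $E=\{f\ge f^*-Cw^\nu\text{ on }Q\}$ satisfies $\mathbb P(E)\ge T^{-C_3}$.

By Lemma A.1, Markov's inequality and (F5), there is a constant $K$ such that
$$G=\{\|f\|_{\mathcal X}\le K\ \text{ and }\ \omega_{B_j}(f)\le K2^{-j\nu}\text{ for }0\le j\le N\}$$
has probability at least $2^{-N-2}$. For each $j$, use the monomial basis rescaled to $B_j$ to partition $\Pi$ into congruent coefficient boxes of $\|\cdot\|_{B_j}$-diameter $2^{-j\nu}$.

On $G$, there are at most $C$ possible boxes for $\pi_{B_0}f$. Also $\|\pi_{B_{j+1}}f-\pi_{B_j}f\|_{B_{j+1}}\le2K2^{-j\nu}$, so each box leaves at most $C$ possibilities for the next. The sequence of boxes thus splits $G$ into at most $C^{N+1}$ classes, one of which has probability at least $e^{-CN}$.

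Two functions in that class differ by at most $K'2^{-j\nu}$ on $B_j$, where $K'=2K+1$. For independent copies $f_1,f_2$, the field $(f_1-f_2)/\sqrt2$ has the prior law. Hence
$$G'=\{\|f\|_{B_j}\le K'2^{-j\nu}\text{ for }0\le j\le N\}$$
has probability at least $e^{-CN}$.

Let $h=2^\nu K'\sum_{j=0}^{N-1}\phi_{B_j}$, so that $\|h\|^2\le CN$ by Lemma A.1. This function equals its maximum $h^*$ on $Q$, and is at most $h^*-K'2^{-j\nu}$ on $B_j\setminus B_{j+1}$ for $j\le N-2$. On $G'$ we therefore have $f+h\le h^*+K'(2w)^\nu$ on $\mathcal X$, and $f+h\ge h^*-K'w^\nu$ on $Q$. Thus $G'+h\subset E$, and (A.2) gives $\mathbb P(E)\ge T^{-C_3}$.

**Step 2: inserting a trap.** Use (A.4) with $\delta=w^\nu\sqrt n$ and a constant $J$. Then
$$\kappa=c_1J^\nu\sqrt n,\qquad\|g\|^2\le Cn,\qquad\|g'\|^2\le CJ^{2\nu}n,$$
with $C$ independent of $J$. For large $J$ we have $\max_{t\le T}\beta_t\le\kappa^2$.

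Choose $V$ and $U$ uniformly. The hypotheses of Lemma A.3 hold with probability at least $(7/8)^2\,\mathbb P(E)$. So, with probability at least $\mathbb P(E)/2$, either $W$ is costly for $f+g$ or $S_T(f+g')\ge\delta$. Applying (A.2) for each $V$ and $U$, and then (A.5), we get
$$\tfrac12T^{-C_3}\le\big(e^{Cn-\kappa^2J^d/2}\big)^{1/2}+\big(T^{CJ^{2\nu}}\,\mathbb P(S_T\ge\delta)\big)^{1/2}.$$
Fix $J$ so large that the first term on the right is at most $\frac14T^{-C_3}$. Then $\mathbb E[S_T]\ge\delta\,\mathbb P(S_T\ge\delta)\ge T^{-C}$. ∎

### A.6 Proof of Theorem 5.3

For $s=2^{-i}$ with $i\ge0$, let $\mathcal D_s$ be the dyadic partition of $\mathcal X$ with side in $(s^{1/\nu}/2,s^{1/\nu}]$. Below, $q\ge2$ is an integer, so factors $q^C$ absorb constants. Let $\mathcal S_q=\{2^{-i}:0\le i\le2q\}$.

**Lemma A.5.** *With probability at least $1-C2^{-q}$, the following holds: for every $s\in\mathcal S_q$, the set $\{f\ge f^*-2qs\}$ meets at most $q^C$ cubes of $\mathcal D_s$. We then call $f$ $q$-regular.*

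*Proof.* Fix $s$ and put $\delta=3qs$. Let $\rho$ be the least power of two with $\rho^\nu\ge C_4q^3\delta$, where $C_4$ is a large constant. Then $\rho\le q^Cs^{1/\nu}$. If $\rho>1$, the whole partition $\mathcal D_s$ has at most $q^C$ cubes.

Otherwise, divide the dyadic cubes of side $\rho$ into $2^d$ classes by the parity of their positions. Within a class, the doubled cubes have disjoint interiors. Fix a class, and let $Y$ count its cubes that meet $\{f>f^*-\delta\}$.

For a set $\mathcal A$ of $2q$ cubes in the class, put $g=\delta\sum_{Q\in\mathcal A}\psi_{2Q}$. Then $\|g\|\le Cq\delta\rho^{-\nu}\le q^{-2}$. Let $E_{\mathcal A}$ be the event that each cube of $\mathcal A$ has a strictly larger supremum than every cube of the class outside $\mathcal A$. If all cubes of $\mathcal A$ meet $\{f>f^*-\delta\}$, then $f+g\in E_{\mathcal A}$. By (A.1) with $\lambda=1$,
$$\mathbb P\big(\text{all cubes of }\mathcal A\text{ meet }\{f>f^*-\delta\}\big)\le e^{3/2}\,\mathbb P(E_{\mathcal A})+e^{-q^4/2}.$$

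The events $E_{\mathcal A}$ are disjoint, and there are at most $\rho^{-2qd}\le e^{Cq^2}$ sets $\mathcal A$. Summing gives $\mathbb E\binom Y{2q}\le C$, and hence $\mathbb P(Y\ge4q)\le C4^{-q}$. Each cube of side $\rho$ contains at most $q^C$ cubes of $\mathcal D_s$. A union bound over classes and over $s$ finishes the proof. ∎

**Lemma A.6.** *Condition on any history, and let $e=f-\mu$. For $B\in\mathcal D_s$, let $Z_{s,B}=\sup\{|e(x)|:x\in B,\ \sigma(x)\le s\}$, with $\sup\emptyset=0$. Then $\mathbb P(Z_{s,B}\ge\lambda s)\le Ce^{-\lambda^2/4}$ for all $\lambda>0$.*

*Proof.* By (F2) we may treat the design as fixed. Then $f=e+\mu$ with $e$ and $\mu$ independent and centered. Jensen's inequality and Lemma A.1 give $\mathbb E\,\omega_B(e)\le Cs$.

Consequently, the Gaussian variables $\pi_Be(x)$ have standard deviation at most $Cs$ at points of $B$ where $\sigma(x)\le s$. They span a space of dimension at most $D$, so the expected supremum of their absolute values is at most $C\sqrt D\,s$. Hence $\mathbb EZ_{s,B}\le Cs$, and (F4) gives the claim. ∎

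**Lemma A.7.** *For any sequential algorithm, any $t$, and any $\beta\ge1$,*
$$\mathbb P\Big(f^*>\max_{\mathcal X}(\mu_t+\beta^{1/2}\sigma_t)+2^{-q}\Big)\le q^Ce^{-\min(\beta,q)/32}.$$

*Proof.* Call the event a *failure*. It shrinks as $\beta$ grows, so we may assume $\beta\le q$.

Given the history, assign to each $x$ the *label* $(s,B)$, where $s$ is the least element of $\mathcal S_q$ with $s\ge\sigma_t(x)$, and $B\in\mathcal D_s$ contains $x$. There are at most $e^{Cq}$ labels. If $x^*$ has label $(s,B)$, then $\sigma_t(x^*)>s/2$ or $s=2^{-2q}$. In both cases, failure implies $Z_{s,B}\ge\beta^{1/2}s/2$. By Lemma A.6,
$$\mathbb P\big(\text{failure, and }x^*\text{ has label }(s,B)\mid\text{history}\big)\le Ce^{-\beta/16}.\tag{A.11}$$

Let $f_1=f,f_2,\dots,f_K$ be conditionally independent draws from the posterior, with $K=\lceil e^{\beta/32}\rceil$. Each has the prior as its marginal law. By Lemmas A.5 and A.6, with probability at least $1-CK2^{-q}$, every draw is $q$-regular and satisfies $Z_{s,B}\le qs$ for all labels.

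On this event, let $f_j$ be the draw with the smallest maximum. If the maximizer $z$ of a draw $f_i$ has label $(s,B)$, then
$$f_j(z)\ge f_i(z)-2qs\ge f_j^*-2qs .$$
Since $f_j$ is $q$-regular, the $K$ maximizers carry at most $q^C$ distinct labels.

By exchangeability, the probability that the maximizer of $f_1$ has a label different from all the others is at most $q^C/K+CK2^{-q}$. By (A.11) and conditional independence, the probability that $f_1$ fails and shares its label with another draw is at most $CKe^{-\beta/16}$. Adding these bounds proves the lemma. ∎

*Proof of Theorem 5.3.* Let $T$ be large and even, and put $q=\lceil\log^2T\rceil$ and $b=\min(q,\beta_{T/2})$. Call $t\in(T/2,T]$ *good* if
$$f^*\le\mu_{t-1}(x_t)+\beta_t^{1/2}\sigma_{t-1}(x_t)+2^{-q}\quad\text{and}\quad f(x_t)\ge\mu_{t-1}(x_t)-\beta_t^{1/2}\sigma_{t-1}(x_t).$$
By Lemma A.7 and (F2), each $t$ fails to be good with probability at most $q^Ce^{-b/32}$. By Markov's inequality, Lemma A.5 and (F4), outside an event of probability $q^Ce^{-b/32}$ there are at least $T/4$ good times, $f$ is $q$-regular, and $\|f\|_{\mathcal X}\le q$.

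Suppose these three properties hold, and consider a good $t$ with $r_t>2^{1-q}$. Then $r_t\le4\beta_T^{1/2}\sigma_{t-1}(x_t)$, and some $s\in\mathcal S_q$ satisfies $s\le r_t\le2qs$. Thus $x_t\in\{f\ge f^*-2qs\}$ and $\sigma_{t-1}(x_t)\ge s/(4\beta_T^{1/2})$.

By regularity and Lemma A.4, the number of such times is at most $q^C\beta_T^{d/(2\nu)}\log(2\beta_T)$. This is less than $T/4$ for large $T$, because $\gamma<2\nu/d$. Some good time must therefore have $r_t\le2^{1-q}$, and so
$$\mathbb P(S_T>2^{1-q})\le q^Ce^{-b/32},\tag{A.12}$$
with $C$ depending only on $d$ and $k$.

For (i), take $C_*$ large enough that the right side of (A.12) is summable along $T=2^i$. The Borel–Cantelli lemma and monotonicity give $S_t\le\exp(-c\log^2t)$ for all large $t$.

For (ii), the right side of (A.12) decays faster than any power of $T$. Since $S_T\le2\|f\|_{\mathcal X}$, Cauchy–Schwarz shows that $\mathbb E[S_T]$ does too. ∎

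### A.7 Proof of Proposition 5.4

Call an event *likely* if its complement has probability $\mathcal O(t^{-a})$ for every $a$. Since $r_t\le2\|f\|_{\mathcal X}$, such complements contribute negligibly to $\mathbb E[r_t]$. Let $e=f-\mu_{t-1}$. Because $x_t$ maximizes $\mu_{t-1}$,
$$r_t\le e(x^*)-e(x_t).\tag{A.13}$$

Split $\mathcal X$ into blocks with side of order $t^{-1/d}\log^2t$, and split these into cells with $\eta=1/8$. It is likely that every cell contains a random point. By (A.3), Lemma A.6 and a union bound, it is then likely that $\|e\|_{\mathcal X}\le t^{-\nu/d+\varepsilon'}$, for any fixed $\varepsilon'>0$. With (A.13), this proves the first claim.

Now let $\nu>2$, and take a non-integer $\alpha\in(1,\nu)$. As in Lemma A.6, Jensen's inequality bounds every moment of $\|e\|_{C^\alpha}$ by the corresponding moment of $\|f\|_{C^\alpha}$. So it is likely that $\|e\|_{C^\alpha}\le t^{\varepsilon'}$. We use the interpolation inequality
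$$\|\partial_ie\|_{\mathcal X}\le C\|e\|_{\mathcal X}^{1-1/\alpha}\|e\|_{C^\alpha}^{1/\alpha}.$$
For small $\varepsilon$, taking $\alpha$ close to $\nu$ and $\varepsilon'$ small makes it likely that all first derivatives of $e$ are bounded by $\tau=t^{-(\nu-1)/d+\varepsilon/2}$. On this event, (A.13) gives $r_t\le d\tau|x_t-x^*|_\infty$.

Let $h_i\in\mathcal H$ agree with the $i$-th coordinate function on $\mathcal X$. Put $a=2d\tau$ and
$$Y_i=\max_{\mathcal X}(f+ah_i)+\max_{\mathcal X}(f-ah_i)-2f^* .$$
Evaluating the two maxima at $x^*$ and $x_t$ gives $Y_i\ge\max\{0,\ a|h_i(x_t)-h_i(x^*)|-r_t\}$. On the likely event, it follows that $r_t\le\sum_iY_i$.

By the Cameron–Martin formula,
$$\mathbb E\max_{\mathcal X}(f+ah_i)=\mathbb E\big[f^*\exp\big(aI(h_i)-a^2\|h_i\|^2/2\big)\big],$$
which is a smooth function of $a$. Its second difference at zero is $\mathbb EY_i$, so $\mathbb EY_i\le Ca^2$. Hence $\mathbb E[r_t]=\mathcal O(\tau^2)$, as claimed. ∎
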